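# A Term-by-Term Proof of the Inverse H-Theorem for Inductive Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract:** Watanabe's inverse H-theorem concerns finitely many hypotheses whose credibilities are revised by Bayes' theorem. It asserts that, when each outcome is counted at its expected frequency, the entropy of the credibilities is non-increasing from an explicit stage onward. A short proof is given for arbitrary positive a priori credibilities, with the original bound on that stage and the original condition for strict decrease. From that stage on, all credibilities move away from a common level, so that two entropies can be compared one hypothesis at a time. The companion theorem, on limits which do not depend on the a priori credibilities, is proved by doubling a single a priori weight.

## 1. Introduction and remarks on method

### • *A. The problem*

One expects accumulating evidence to reduce the uncertainty as to which of several hypotheses is right. At first it may do the opposite, since a prejudice in favor of a poor hypothesis has to be worn down. Watanabe [1] proved that, when the observed frequencies are replaced by their expected values, any such rise of entropy is confined to a finite initial period. He called this the inverse H-theorem. The present paper gives a simpler proof of it. Readers interested only in the argument may pass to Sections 2 and 3B.

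### • *B. Earlier arguments*

The original proof differentiates the entropy with respect to the number of observations, writes the derivative as a double sum over hypotheses, symmetrizes this sum, and determines the signs of its terms. In its most compact form, it identifies the derivative as the negative of a covariance and applies Chebyshev's inequality for similarly ordered sequences. Such covariance formulas are now familiar in reinforcement learning [2]. For equal a priori credibilities the covariance is a multiple of a variance, and one has the standard computation of statistical mechanics, recently presented by Mattei and Loureiro [3]. That shortcut does not cover unequal a priori credibilities.

A second route is through majorization. Marshall, Olkin and Proschan [4] showed that multiplying a probability distribution by similarly ordered positive factors, and normalizing, gives a distribution which majorizes the first. The inequality of Hardy, Littlewood and Pólya [5] then compares the entropies. Canosa, Rossignoli and Portesi [6] treat thermal distributions by majorization. This route needs a comparison of ordered partial sums, followed by a theorem converting that comparison into an entropy inequality.

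### • *C. Method based on a dividing level*

We find a level $c$ such that the credibilities which rise start at or above $c$, and all the others start at or below it. Adding a linear term to $-t\ln t$ moves its maximum to $c$ and changes every entropy by the same constant. After this adjustment, no term of the entropy can increase.

The device of subtracting a tangent at a crossing point is classical. It belongs to the cut criterion of Karlin and Novikoff [7] and Ohlin [8], which together with [4] is the closest precedent for our argument. The observation made here is that in Watanabe's problem the device applies to each hypothesis separately. The derivative of the entropy, the double sum, the partial sums and the auxiliary inequalities all become unnecessary. The only analytic fact needed is that $\ln(c/t)$ changes sign at $t=c$. No result from the references is used in the proofs.

## 2. Credibilities and inductive entropy

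### • *A. Definitions*

There are finitely many hypotheses $I=1,\dots,N$ and outcomes $i=1,\dots,n$. Hypothesis $I$ assigns probability $p(i|I)$ to outcome $i$, and has a priori credibility $q^{(0)}(I)>0$, with $\sum_I q^{(0)}(I)=1$. After the observations $i_1,\dots,i_\nu$, its credibility is

$$
q^{(\nu)}(I)=\frac{q^{(0)}(I)\,p(i_1|I)\cdots p(i_\nu|I)}{\sum_{I'}q^{(0)}(I')\,p(i_1|I')\cdots p(i_\nu|I')}. \tag{2.1}
$$

A hypothesis is *refuted* when an outcome occurs to which it assigns probability zero. The inductive entropy is

$$
U^{(\nu)}=-\sum_I q^{(\nu)}(I)\ln q^{(\nu)}(I). \tag{2.2}
$$

The base of the logarithm affects only the unit of entropy. We put $0\ln0=0$ and $0^0=1$.

### • *B. Expected behavior*

Suppose that the observations are independent and that outcome $i$ has probability $\gamma_i$. The "expected" behavior is defined in [1], Eqs. (4.6) and (6.4)–(6.6), by letting outcome $i$ occur $\nu\gamma_i$ times in (2.1). This gives

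$$
q^{(\nu)}(I)=\frac{q^{(0)}(I)A(I)^\nu}{\sum_{I'}q^{(0)}(I')A(I')^\nu},
\qquad A(I)=\prod_i p(i|I)^{\gamma_i}, \tag{2.3}
$$

where $\nu\ge0$ may be any real number. As in [1], at least one $A(I)$ is assumed to be positive. Some $A(I)$ may vanish, several may coincide, and no hypothesis need agree with $\gamma$.

Let $\nu_*$ be the least non-negative number such that

$$
\nu_*\ \ge\ \frac{\ln\,[\,q^{(0)}(I')/q^{(0)}(I)\,]}{\ln\,[\,A(I)/A(I')\,]}
\qquad\text{whenever } A(I)>A(I')>0. \tag{2.4}
$$

This is Watanabe's bound [9]. It is finite because there are finitely many pairs, and it is zero when the a priori credibilities are equal.

## 3. Inverse H-theorem

### • *A. Statement of theorems*

The following are the two theorems of Section 6 of [1]. The second is the main one, and we include in it the refinements obtained there in Sections 6B and 6D.

**Theorem 1.** *Fix an infinite sequence of observations which leaves at least two hypotheses unrefuted. Suppose that the credibilities (2.1) converge as $\nu\to\infty$, to limits which are the same for all positive a priori credibilities. Then*

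$$
U^{(\nu)}>U^{(\infty)}=0\qquad\text{for every finite }\nu .
$$

**Theorem 2.** *Let the credibilities be given by (2.3). Suppose that $\nu>0$ and $\nu\ge\nu_*$, or else that $\nu=0$ and the a priori credibilities are equal. Then*

$$
U^{(\mu)}\le U^{(\nu)}\qquad\text{for every }\mu>\nu. \tag{3.1}
$$

*For $\nu>0$, equality holds if and only if all the nonzero $A(I)$ are equal.*

The first theorem can be proved at once. Two unrefuted hypotheses have positive credibility at every finite stage, so $U^{(\nu)}>0$. If we double the a priori weight of one hypothesis and renormalize, its credibility at each stage changes from $x$ to $2x/(1+x)$. Its limiting credibility is unaffected, so this limit satisfies $x=2x/(1+x)$ and is $0$ or $1$. This holds for every hypothesis, and $U^{(\infty)}=0$ follows by continuity of (2.2). ∎

### • *B. Proof of second theorem*

Write $q=q^{(\nu)}$ and $q'=q^{(\mu)}$. The assumption on $\nu$ ensures that

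$$
A(I)>A(I')\quad\text{implies}\quad q(I)\ge q(I'). \tag{3.2}
$$

Indeed, for $A(I')>0$ this is the inequality $\nu\ge\nu_*$ with the logarithms in (2.4) removed. For $A(I')=0$, either $q(I')=0$, or $\nu=0$ and all credibilities are equal.

Say that $I$ *gains* if $q'(I)>q(I)$. Among the hypotheses which do not gain, choose $I_0$ with the largest $q$, and put $c=q(I_0)$. Since $q$ and $q'$ both sum to one, the hypotheses with $q(I)>0$ cannot all gain, so $I_0$ exists and $c>0$. By (2.3), $q'(I)$ is proportional to $q(I)A(I)^{\mu-\nu}$. A gaining $I$ therefore has $A(I)>A(I_0)$, and hence $q(I)\ge c$ by (3.2). Thus every hypothesis satisfies

$$
c\le q(I)<q'(I)\qquad\text{or}\qquad q'(I)\le q(I)\le c. \tag{3.3}
$$

The function $f(t)=t+t\ln(c/t)$, with $f(0)=0$, has derivative $\ln(c/t)$. It increases strictly up to $c$ and decreases strictly thereafter. In both cases of (3.3), then, $f(q'(I))\le f(q(I))$. Summing over $I$ gives

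$$
1+\ln c+U^{(\mu)}\ \le\ 1+\ln c+U^{(\nu)},
$$

which is (3.1).

Any $I$ with $q'(I)\ne q(I)$ makes the inequality strict. Equality therefore means $q'=q$, which for $\nu>0$ holds exactly when all the nonzero $A(I)$ are equal. ∎

### • *C. Consequences, and sharpness of the bound*

The entropy obtained from (2.3) is differentiable for $\nu>0$, so Theorem 2 also yields the differential form $dU^{(\nu)}/d\nu\le0$ for $\nu>\nu_*$. Unless the nonzero $A(I)$ all coincide, the decrease beyond $\nu_*$ is strict, and the limiting entropy is not attained at any finite stage beyond $\nu_*$.

The bound cannot be lowered in general. Take two hypotheses with $A(1)>A(2)>0$ and $q^{(0)}(1)<q^{(0)}(2)$. Then $q^{(\nu)}(1)$ increases strictly and reaches $1/2$ exactly at $\nu=\nu_*$. The entropy thus rises throughout $0\le\nu\le\nu_*$.

### • *D. Meaning of the word "expected"*

Theorem 2, like the original, concerns the entropy evaluated at the expected frequencies. It would be false under the same assumptions for the mean of the entropy over random sequences, as the following example shows. Related oscillations of mean posterior probabilities were studied by Hart and Rinott [10].

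Take $N=n=2$, equal a priori credibilities, $\gamma_1=\gamma_2=1/2$, and $p(1|1)=p(2|2)=0.99$. Let $S_\nu$ be the number of outcomes $1$ minus the number of outcomes $2$ among the first $\nu$ observations. By (2.1), the ratio of the two credibilities is $99^{S_\nu}$. The entropy is therefore $h(S_\nu)$, where, with $r=99^{|s|}$,

$$
h(s)=\ln\Big(1+\frac1r\Big)+\frac{\ln r}{1+r}\ \le\ \frac{1+\ln r}{r}.
$$

In particular, $h(0)=\ln2$ and $\sum_{s\text{ odd}}h(s)<0.12$. The number $b_m=\binom{2m}{m}4^{-m}$ is both the probability that $S_{2m}=0$ and the largest probability of any value of $S_{2m-1}$. Hence

$$
\mathbb E\,h(S_{2m-1})<0.12\,b_m<b_m\ln2\le \mathbb E\,h(S_{2m})\qquad(m=1,2,\dots).
$$

The mean entropy rises at every even stage. The reading (2.3) is thus an essential part of the statement of the theorem.

## References and Footnotes

1. S. Watanabe, "Information-theoretical aspects of inductive and deductive inference," *IBM Journal of Research and Development* **4**, 208 (1960).
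2. G. Cui et al., "The entropy mechanism of reinforcement learning for reasoning language models," arXiv:2505.22617 (2025).
3. P.-A. Mattei and B. Loureiro, "The well-tempered classifier: some elementary properties of temperature scaling," arXiv:2602.14862 (2026). See Section 3, which also discusses majorization.
4. A. W. Marshall, I. Olkin and F. Proschan, "Monotonicity of ratios of means and other applications of majorization," in *Inequalities*, Academic Press, New York, 1967, pp. 177–190.
5. G. H. Hardy, J. E. Littlewood and G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, 1952. The inequality in question is also known by the name of Karamata.
6. N. Canosa, R. Rossignoli and M. Portesi, "Majorization properties of generalized thermal distributions," arXiv:0906.1216.
7. S. Karlin and A. Novikoff, "Generalized convex inequalities," *Pacific Journal of Mathematics* **13**, 1251 (1963).
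8. J. Ohlin, "On a class of measures of dispersion with application to optimal reinsurance," *ASTIN Bulletin* **5**, 249 (1969).
9. Eq. (6.17) of [1] is printed with "log" in the numerator and "ln" in the denominator. We take the same base in both. If the numerator is read as a binary logarithm, the printed bound only becomes larger, so Theorem 2 covers that reading as well.
10. S. Hart and Y. Rinott, "Posterior probabilities: nonmonotonicity, asymptotic rates, log-concavity, and Turán's inequality," arXiv:2209.11728 (2022).
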